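# The Optimizer Selects the Algebra: Exact Limits to the Compression of Neural Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziyin, Xu, Poggio and Chuang showed that a neural quadratic form $\mathrm{Tr}[WW^\top A(x)]$ of any width can be compressed to the rank of its data plus one, without changing any prediction made during SGD. We determine exactly how much further the compression can go, and find that the answer depends on the optimizer. Under SGD and Polyak momentum, a training run reveals the projection of $WW^\top$ onto the Jordan algebra generated by the structure matrices, and nothing else. Under every other time-invariant linear rule for averaging past gradients, including Nesterov momentum, it reveals the projection onto the associative algebra. In both cases we give a formula for the minimal width, and the lower bound holds even if the small network is chosen after the run has been seen. The rank bound is optimal up to one neuron for perceptrons, and too large by up to the square of the head dimension for attention. Some models with $p$ weights per neuron compress to one neuron under Polyak momentum but need $p$ neurons under Nesterov momentum. Under Adam, no nonzero neural quadratic form has a width-independent set of order parameters.

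## 1 Introduction

A neural network has two minimal sizes: the width needed to represent its predictions, and the width needed to reproduce the way it learns them. Both can be studied exactly in the neural quadratic form (NQF) of Ziyin et al. [1],

$$f_\mu(W)=\mathrm{Tr}[MA_\mu],\qquad M=WW^\top,\qquad W\in\mathbb R^{p\times d}. \tag{1}$$

The $d$ columns of $W$ are the neurons, and the symmetric *structure matrix* $A_\mu$ encodes the architecture and the $\mu$-th of $m$ inputs. Equation (1) is the leading term, at small weights, of perceptrons, convolutions, attention layers and mixtures of experts.

The first size is below $\sqrt{2m}$ [2]. For the second, [1] proves that SGD closes on $M$ and that width $k_{\mathcal V}+1$ suffices, where $k_{\mathcal V}$ is the dimension of the joint range of the $A_\mu$. It extends the closure to momentum methods and leaves Adam open. It gives no lower bound on either the width or the number of order parameters.

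Quantum mechanics suggests where to look for one. If $M$ is a density matrix, then a network is a purification of it, and the width is the dimension of the auxiliary system. An experimenter with a limited set of operations can measure only some observables, and a purification need only agree on those. In training, the operations are supplied by the optimizer.

Write $X\circ Y=XY+YX$. Three spaces of observables arise, $\mathcal F\subseteq\mathcal J\subseteq\mathcal A$:

- $\mathcal F$ is the smallest linear space containing the $A_\mu$ and closed under the maps $X\mapsto A_\mu\circ X$.
- $\mathcal J$ is the smallest linear space containing the $A_\mu$ and closed under $\circ$, that is, the Jordan algebra they generate.
- $\mathcal A$ consists of the symmetric matrices in the span of all nonempty products of the $A_\mu$.

Table 1 summarizes our results. The integer $w(\cdot)$ is given explicitly in Eq. (5).

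**Table 1.** Limits of exact compression.

| Optimizer | Minimal order parameter | Minimal width |
|---|---|---|
| Gradient flow | projection of $M$ on $\mathcal F$ | below $\sqrt{2\dim\mathcal F}$ |
| SGD, Polyak momentum | projection of $M$ on $\mathcal J$ | exactly $w(\mathcal J)$ |
| Nesterov and every other linear optimizer | projection of $M$ on $\mathcal A$ | exactly $w(\mathcal A)$ |
| Adam | at least $d$ numbers | at least $(d-2)/p$ |

The central result is the dichotomy between the middle rows. A momentum method spreads each gradient over later steps, and it stays within the Jordan algebra for all data if and only if that spreading is memoryless. The gaps between the first three rows can be exponential.

Section 2 identifies the order parameters and Section 3 derives the minimal width, which Section 4 evaluates for specific models. Section 5 treats Adam. All proofs are in the Appendix.

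## 2 Order Parameters of the NQF

**Notation.** Let $\mathcal S\neq0$ be the span of the $A_\mu$, and let $r_\mu(W)=y_\mu-f_\mu(W)$ be the residuals. A batch $\mathcal B$ is a multiset of samples, with loss $\frac14\sum_{\mu\in\mathcal B}r_\mu^2$. The gradient step at time $t$ is then $H_tW_t$, where

$$H_t=\eta\sum_{\mu\in\mathcal B_t}r_\mu(W_t)A_\mu\in\mathcal S .$$

We write $\langle X,Y\rangle=\mathrm{Tr}[X^\top Y]$, and $\Pi$ denotes an orthogonal projection. A network *reproduces* a run if, trained with the same optimizer, labels and batches, it makes the same predictions on all $m$ inputs at every step. Unless stated otherwise, it uses the same $A_\mu$ and $\eta$. The rescaling $(A_\mu,\eta)\mapsto(cA_\mu,\eta/c)$ used in [1] adds no freedom here, since it can be absorbed into the weights.

**Definition 1 (Linear optimizer).** A linear optimizer is an update

$$W_{t+1}=W_t+\sum_{j=0}^{t}\omega_jH_{t-j}W_{t-j},\qquad \sum_{j\ge0}\omega_j=1, \tag{2}$$

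with fixed real coefficients. Its tails are $\rho_n=\sum_{j\ge n}\omega_j$ for $n\geq1$.

Polyak momentum has $\rho_n=\beta^n$ with $|\beta|<1$, and SGD is the case $\beta=0$. Nesterov momentum, in its usual implementation, has $\rho_n=\beta^{n+1}$. Optimistic, delayed and multi-timescale momentum methods are also of the form (2).

Summing (2) gives $W_t=P_tW_0$, where

$$P_t=I+\sum_{s<t}(1-\rho_{t-s})H_sP_s. \tag{3}$$

Regarding the $H_s$ as free variables, define the *observable space*

$$\mathcal O=\mathrm{span}\{P_t^\top AP_t:\ t\ge0,\ \ A,H_0,\dots,H_{t-1}\in\mathcal S\}. \tag{4}$$

In an actual run the $H_s$ are not free, because the labels and the learning rate are fixed. Sampling noise nevertheless suffices to expose all of $\mathcal O$.

**Assumption 1 (Rich sampling).** Batches are drawn i.i.d. from a finite list, each with positive probability. No nonzero polynomial of degree at most two on $\mathcal S$ vanishes at $\sum_{\mu\in\mathcal B}r_\mu(W_0)A_\mu$ for every $\mathcal B$ in the list.

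Appendix A.1 verifies the assumption in two cases:

1. The initial residuals are nonzero, and all batches of sizes one, two and three can occur.
2. Batches of a fixed size $b\ge2$ are drawn with replacement, $m>\dim\mathcal S$, and the labels avoid a null set.

**Theorem 1 (Order parameters of one run).** Fix a linear optimizer.

(a) Two networks of any widths with $\Pi_{\mathcal O}M(0)=\Pi_{\mathcal O}M'(0)$ reproduce each other, for all labels, learning rates and batch sequences.

(b) Fix $W_0$ and labels satisfying Assumption 1. For all but countably many $\eta$, almost surely over the batches, every network that reproduces this single run has $\Pi_{\mathcal O}M'(0)=\Pi_{\mathcal O}M(0)$.

Although (2) has infinitely many free coefficients, only two observable spaces occur.

**Theorem 2 (Jordan or associative).** If $\rho_n=\beta^n$ for some $\beta$ and all $n\ge1$, then $\mathcal O=\mathcal J$. For every other linear optimizer, $\mathcal O=\mathcal A$.

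**Remark.** The obstruction is a fourfold product $Xcba+abcX$, which in general cannot be built from $\circ$. Three gradients separated by $u$ and $v$ steps produce it with coefficient $\rho_u\rho_v-\rho_{u+v}$. This vanishes identically only for geometric tails.

In continuous time the observable space can be smaller still.

**Proposition 1.** Consider gradient flow in which the batch may be switched at arbitrary times, and suppose the initial residuals are nonzero. Two networks make the same predictions under every schedule if and only if $\Pi_{\mathcal F}M(0)=\Pi_{\mathcal F}M'(0)$.

## 3 Minimal Width of the NQF

Both $\mathcal J$ and $\mathcal A$ are spaces of symmetric matrices closed under squaring. We use the classification of such spaces and of their representations [3, 4, 5]. Any such space $\mathcal O$ is a direct sum of simple Jordan algebras $\mathcal O_a$. These are supported on mutually orthogonal subspaces $V_a$, and $\mathcal O_a$ contains the projector onto $V_a$. Each summand is of one of two types, to which we attach an integer $\kappa_a$.

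- **Matrix type.** $\mathcal O_a$ consists of the Hermitian $n\times n$ matrices over $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$, acting by left multiplication on $V_a\cong\mathbb F^{n\times l}$. Here $n\ge3$, or else $n=1$ and $\mathbb F=\mathbb R$. Set $\kappa_a=n^2\dim_{\mathbb R}\mathbb F$.
- **Spin type.** $\mathcal O_a$ is spanned by the identity of $V_a$ and $q\ge2$ anticommuting symmetric involutions $\gamma_1,\dots,\gamma_q$. Set $\kappa_a=2q$.

Define

$$w(\mathcal O)=\max_a\left\lceil\frac{\kappa_a}{\dim V_a}\right\rceil. \tag{5}$$

For comparison, the bound of [1] is $1+\sum_a\dim V_a$.

**Theorem 3 (Minimal width).** Fix a linear optimizer, with $\mathcal O$ given by Theorem 2.

(a) For every initialization, some network of width $w(\mathcal O)$ reproduces its training for all labels, learning rates and batch sequences.

(b) Suppose $M(0)\succ0$ and Assumption 1 holds. For all but countably many $\eta$, almost surely, no network of smaller width reproduces the run.

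The condition $M(0)\succ0$ holds almost surely for Gaussian weights of any scale when $d\ge p$.

One might try to evade the bound by changing the architecture. Width is then no longer the right measure, because several neurons can be merged into one larger neuron. The total number of weights is still bounded below.

**Corollary 1.** Suppose $M(0)\succ0$ and the initial residuals are nonzero. For all but countably many $\eta$, the following holds. If an NQF with weights in $\mathbb R^{p'\times d'}$, arbitrary structure matrices and arbitrary learning rate reproduces the training for every batch sequence, then $p'd'\ge\sum_a\kappa_a$.

When $\mathcal O$ contains all symmetric matrices on the joint range, the bound is $k_{\mathcal V}^2$. This equals the number of weights in $k_{\mathcal V}$ neurons restricted to that range.

## 4 Minimal Width for Different Architectures

**Standard modules.** Table 2 uses the structure matrices computed in [1, Section 3], with activations of nonzero slope at the origin. The input dimensions satisfy $k,D\ge2$, and $\mathrm{Sym}_n$ denotes the real symmetric $n\times n$ matrices.

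**Table 2.** The bound of [1] and the exact width.

| Model and data condition | $\mathcal J$ | Bound of [1] | Exact width |
|---|---|---|---|
| MLP or CNN; (pooled) inputs span $\mathbb R^k$ | $\mathrm{Sym}_{k+1}$ | $k+2$ | $k+1$ |
| Multi-head attention; $x_{\rm avg}$ span $\mathbb R^D$ | $\mathrm{Sym}_{D+1}\otimes I_{d_v}$ | $(D+1)d_v+1$ | $\lceil (D+1)/d_v\rceil$ |
| Query-key heads; $xu^\top$ span $\mathbb R^{D\times D}$ | $\mathrm{Sym}_{2D}\otimes I_{d_k}$ | $2Dd_k+1$ | $\lceil 2D/d_k\rceil$ |
| Mixture of linear experts; $xx^\top$ span $\mathrm{Sym}_k$ | $\mathrm{Sym}_k\oplus\mathrm{Sym}_k$ | $2k+1$ | $k$ |
| Commuting $A_\mu$ (Lotka–Volterra) | $\mathbb R\oplus\dots\oplus\mathbb R$ | $k_{\mathcal V}+1$ | $1$ |
| Almost every $(A_\mu)$, $m\ge2$ | $\mathrm{Sym}_p$ | $p+1$ | $p$ |

**Proposition 2.** The entries of Table 2 hold, and $\mathcal J=\mathcal A$ in every row. In the last row, width $p$ is also necessary for full-batch gradient descent, for almost every $(y,\eta,W_0)$ with $d\ge p$.

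Thus two generic samples already force width $p$, although one neuron can match their predictions at any single time.

**Models that separate the optimizers.** Let $q$ be a positive multiple of $8$. There are anticommuting symmetric involutions $\gamma_1,\dots,\gamma_q$ of size $2^{q/2}$ whose products span all real matrices of that size [6].

**Proposition 3.** In each of the following models, $m=2\log_2p$ and $k_{\mathcal V}=p$.

(a) Let $A_\mu=\gamma_\mu$. Under SGD and Polyak momentum there are $m+1$ order parameters, and the minimal width is $1$. Under every other linear optimizer there are $p(p+1)/2$, and the minimal width is $p$.

(b) Let the structure matrices be all $\gamma_i\otimes I$ and $I\otimes\gamma_i$. Under gradient flow, width $2\log_2p$ suffices. Under SGD, the minimal width is $p$.

Model (a) is feedforward in the sense of [1], because every $\gamma_\mu$ is block off-diagonal in an eigenbasis of $\gamma_1\cdots\gamma_q$. Its gap is the largest possible, since width $p$ can always match $M$.

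## 5 Incompressibility under Adam

Let $G_t=\sum_\mu r_\mu(W_t)A_\mu W_t$. Full-batch Adam [7] is the entrywise update

$$W_{t+1}=W_t+\eta\,\frac{\mathrm{av}_{\beta_1}(G)_t}{\varepsilon+\sqrt{\mathrm{av}_{\beta_2}(G^2)_t}},\qquad \mathrm{av}_\beta(Z)_t=\frac{\sum_{j\le t}\beta^jZ_{t-j}}{\sum_{j\le t}\beta^j}.$$

It is not rotation equivariant, so one does not expect it to close on $M$. The next theorem shows that no other finite list of order parameters can take the place of $M$.

**Theorem 4.** Fix an NQF with $\mathcal S\ne0$, a width $d$, and $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\varepsilon>0$. For almost every $(y,\eta)$:

(a) For almost every $W_0$, some $d$ of the predictions $f_\mu(W_t)$ have linearly independent gradients with respect to $W_0$.

(b) Consider any family of prediction sequences whose entries are locally Lipschitz functions of fewer than $d$ real parameters. The set of $W_0$ whose run belongs to the family has measure zero.

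In particular, a network of width $d'$, even with a freely chosen learning rate and output scale, needs $pd'+2\ge d$. The count $d$ is optimal for $p=1$. The theorem includes the Lotka–Volterra models, which compress to one neuron under every linear optimizer.

## 6 Related Works

**Compression of training dynamics.** The upper bounds that we sharpen are Theorems 2 and 3 of [1]. Wang et al. [8] obtain approximate compression by matching moments, with a lower bound for an adversarially chosen symmetric function. The closest exact result is [9, Proposition 27], which finds the minimal hidden width of a single matrix product under plain gradient steps when all rank-one controls are available. Our results cover arbitrary structure matrices, every linear optimizer, and one run with fixed labels.

**Algebraic reductions.** Permenter and Parrilo [10] reduce semidefinite programs to Jordan subalgebras. Yang [11] observes that maps preserving the Jordan product transport the dynamics of quadratic networks, and Marcotte et al. [12] use Lie algebras to count conservation laws of gradient flow. The space (4) is an observation space in the sense of bilinear control theory [13], and Theorem 1(b) is in the spirit of Sontag's universal inputs [14]. Steps 2 and 5 in the proof of Theorem 2 adapt classical arguments on multiplication algebras [5] and Cohn's theorem on fourfold products [15]. The spin calculation in Lemma 1 is familiar from the theory of Clifford systems [16].

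**Geometry of optimizers.** França et al. [17] show that Polyak's method is conformally symplectic while Nesterov's is not. Theorem 2 gives an algebraic counterpart that singles out Polyak's method among all rules (2). The basis dependence of Adam in factorized models is studied in [18], and its small-step limit in [19].

## 7 Discussion

The rank of the data bounds the width needed to reproduce training, but the exact width is set by an algebra and its multiplicities. Attention compresses well because its algebra is repeated once for each coordinate of a head. Commuting models compress to one neuron because all their simple summands are one-dimensional.

**Limitations.**

1. **Exact reproduction.** The lower bounds do not exclude much narrower approximations.
2. **Sampling.** Theorems 1(b) and 3(b) use Assumption 1. Full-batch gradient descent is covered only for generic data.
3. **Constructed separations.** Polyak and Nesterov momentum have the same minimal width on every model in Table 2.
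4. **Scope.** We treat one layer of the form (1), without the terms in $\sum_iw_i$ that [1] also allows. For gradient flow and Adam we give bounds on the width, not a formula.

**Outlook.** The coefficient $\rho_u\rho_v-\rho_{u+v}$ measures how far an optimizer is from Polyak's. It would be useful to know how long a network of width $w(\mathcal J)$ remains accurate when this coefficient is small.

## A Theory

### A.1 Verification of Assumption 1

Describe a batch by its vector of counts $n$, and write $|n|=\sum_\mu n_\mu$. When the residuals are nonzero, the linear map $n\mapsto\sum_\mu n_\mu r_\mu A_\mu$ sends $\mathbb R^m$ onto $\mathcal S$. By Lagrange interpolation on a simplex, a polynomial of degree at most two that vanishes on all batches of size $b\ge2$ vanishes on the hyperplane $|n|=b$.

In case 1, the polynomial is therefore a constant multiple of $(|n|-2)(|n|-3)$. A batch of size one forces the constant to vanish.

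In case 2, take a nontrivial relation $\sum_\mu\lambda_\mu A_\mu=0$. The vector $(\lambda_\mu/r_\mu)_\mu$ lies in the kernel of the map, and it has nonzero sum for almost every $y$. Hence the hyperplane $|n|=b$ maps onto $\mathcal S$. ∎

### A.2 Proof of Theorem 1

Every prediction can be written as

$$f_\mu(W_t)=\langle M(0),P_t^\top A_\mu P_t\rangle. \tag{6}$$

If two networks agree before step $t$, they have the same $H_0,\dots,H_{t-1}$, and hence the same $P_t$. Part (a) follows from (6) by induction.

For (b), choose $n$ so that the times $t\le n$ already span (4). A *history* $h$ is a finite sequence of batches, say of length $t$. Let $\mathcal O_h\subseteq\mathcal O$ be the span of $P_s^\top A_\mu P_s$ for $t\le s\le t+n$, where $H_0,\dots,H_{t-1}$ take their actual values along $h$ and the later $H$'s are free.

The actual values, and the residuals after $h$, are polynomials in $\eta$. At $\eta=0$ the values vanish and the residuals are the initial ones. Since (3) is invariant under time shifts, the following two properties hold at $\eta=0$:

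(i) $\mathcal O_h=\mathcal O$.

(ii) The condition of Assumption 1 holds for the residuals after $h$.

Each property says that a finite matrix with entries polynomial in $\eta$ has maximal rank, so each fails for only finitely many $\eta$. Discard these values for all of the countably many histories.

Let $N$ be a symmetric matrix not orthogonal to $\mathcal O$. We claim that every history has a continuation of length at most $n$ along which some $\langle N,P_s^\top A_\mu P_s\rangle$ is nonzero. By (i), one of these expressions is a nonzero polynomial in $H_t,\dots,H_{s-1}$. It has degree at most two in each of them, because (3) is affine in each. By (ii), some batch gives a value of $H_t$ that leaves a nonzero polynomial in the remaining variables. Repeating the choice at each later step proves the claim.

Now let $\mathcal R_t$ be the span of the matrices $P_s^\top A_\mu P_s$, $s\le t$, realized in the run. If $\mathcal R_t\ne\mathcal O$, apply the claim to a nonzero $N\in\mathcal O$ orthogonal to $\mathcal R_t$. Conditionally on the past, the span grows within $n$ steps with probability at least $\pi^n$, where $\pi>0$ is the smallest batch probability. It therefore reaches $\mathcal O$ almost surely. By (6), any network reproducing the run has $M(0)-M'(0)$ orthogonal to every $\mathcal R_t$. ∎

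### A.3 Proof of Theorem 2

Clearly $\mathcal S\subseteq\mathcal O\subseteq\mathcal A$. Write $\{x_1\cdots x_n\}=x_1\cdots x_n+x_n\cdots x_1$. We use the identity

$$2\{xyz\}=(x\circ y)\circ z+(z\circ y)\circ x-(x\circ z)\circ y. \tag{7}$$

We also use that a polynomial with values in $\mathcal O$ has all its coefficients in $\mathcal O$.

**Step 1: prepending a block.** Take any $H'_0,\dots,H'_{l-1}\in\mathcal S$, with matrices $P'_s$ given by (3), and set $Q=I+\sum_{s<l}H'_sP'_s$. Follow this block by $T$ zeros and then by $H_0,H_1,\dots$. Since $\rho_n\to0$, induction on $t$ in (3) shows that the matrix at time $l+T+t$ tends to $P_tQ$ as $T\to\infty$. As $\mathcal O$ is closed,

$$Q^\top\mathcal O\,Q\subseteq\mathcal O. \tag{8}$$

**Step 2: $\mathcal J\circ\mathcal O\subseteq\mathcal O$.** A block of length one gives $Q=I+a$ with $a\in\mathcal S$. By (8), both $a\circ X$ and $aXa$ lie in $\mathcal O$ for $X\in\mathcal O$. So does $a^2\circ X=a\circ(a\circ X)-2aXa$.

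Write $L_xX=x\circ X$. By polarization, $L_x$ preserves $\mathcal O$ whenever $x$ is a $\circ$-monomial of degree at most two in elements of $\mathcal S$. Every monomial of higher degree has the form $(x\circ z)\circ y$, and direct expansion gives

$$L_{(x\circ z)\circ y}=L_{x\circ y}L_z+L_{y\circ z}L_x+L_{z\circ x}L_y-L_xL_yL_z-L_zL_yL_x .$$

The right side involves only monomials of lower degree, so the claim follows by induction. Since $\mathcal S\subseteq\mathcal O$, we also obtain $\mathcal J\subseteq\mathcal O$.

**Step 3: geometric tails.** If $\rho_n=\beta^n$, then

$$P_{s+1}=U_sP_s-\beta P_{s-1},\qquad U_s=(1+\beta)I+(1-\beta)H_s,\qquad P_{-1}=P_0=I.$$

Let $\mathcal D$ be the span of $\mathcal J$ and all products $xy$ with $x,y\in\mathcal J$. Consider expressions

$$P_{s+1}^\top XP_{s+1}+P_{s+1}^\top ZP_s+P_s^\top Z^\top P_{s+1}+P_s^\top X'P_s,\qquad X,X'\in\mathcal J,\quad Z\in\mathcal D.$$

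Substituting the recursion gives the same expression one step earlier, with $(X,Z,X')$ replaced by

$$\big(U_sXU_s+U_sZ+Z^\top U_s+X',\ \ -\beta(U_sX+Z^\top),\ \ \beta^2X\big).$$

The first entry lies in $\mathcal J$ by (7), and the second lies in $\mathcal D$. Start from $P_t^\top AP_t$ and descend to $P_0=P_{-1}=I$. The result has the form $X+Z+Z^\top+X'$, which lies in $\mathcal J$. Hence $\mathcal O=\mathcal J$.

**Step 4: other tails give fourfold products.** If the tails are not geometric, there are $u,v\ge1$ with $\rho_u\rho_v\ne\rho_{u+v}$. Place $a,b,c\in\mathcal S$ at times $0,u,u+v$, with zeros elsewhere. With $\theta_n=1-\rho_n$,

$$Q=I+a+b+c+\theta_u\,ba+\theta_{u+v}\,ca+\theta_v\,cb+\theta_u\theta_v\,cba.$$

For $X\in\mathcal O$, the part of $Q^\top XQ$ that is trilinear in $a,b,c$ is

$$\theta_u\theta_v\{Xcba\}+\theta_u\{cXba\}+\theta_{u+v}\{bXca\}+\theta_v\{aXcb\}\in\mathcal O. \tag{9}$$

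Consider a fourfold bracket with one entry in $\mathcal O$ and three in $\mathcal J$. Exchanging adjacent entries $x,y$ changes its sign modulo $\mathcal O$. Indeed, the two brackets sum to a threefold bracket containing $x\circ y$, which lies in $\mathcal O$ by (7) and Step 2. Thus (9) is congruent to

$$(\theta_u\theta_v-\theta_u+\theta_{u+v}-\theta_v)\{Xcba\}=(\rho_u\rho_v-\rho_{u+v})\{Xcba\}.$$

It follows that $\{Xcba\}\in\mathcal O$ for all $a,b,c\in\mathcal S$.

To extend this to $a,b,c\in\mathcal J$, use

$$\{Xcb\,a^2\}=a\circ\{Xcba\}-a\{Xcb\}a .$$

For fixed $X\in\mathcal O$ and $b,c\in\mathcal J$, the space of $a\in\mathcal J$ with $\{Xcba\}\in\mathcal O$ is therefore closed under squaring. If it contains $\mathcal S$, it equals $\mathcal J$. By the sign rule, we may apply this argument to each of the three slots in turn.

**Step 5: all products.** We show by induction on $n$ that $B=\{x_1\cdots x_n\}\in\mathcal O$ for all $x_i\in\mathcal J$. This holds for $n\le3$ by (7) and Step 2. For $n\geq4$, the induction hypothesis shows that exchanging adjacent entries changes the sign of $B$ modulo $\mathcal O$. There are three cases.

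- If $n$ is odd, then $2B\equiv B+\{x_2\cdots x_nx_1\}=x_1\circ\{x_2\cdots x_n\}$, which lies in $\mathcal O$.
- If $n\equiv2\pmod4$, reversal is an odd permutation that fixes $B$, so $B\equiv-B$.
- If $n\equiv0\pmod4$, put $X=\{x_1\cdots x_{n-3}\}\in\mathcal O$. Reversing $n-3$ entries is an even permutation, so $2B\equiv\{Xx_{n-2}x_{n-1}x_n\}$. This lies in $\mathcal O$ by Step 4.

These brackets span $\mathcal A$, so $\mathcal O=\mathcal A$. ∎

### A.4 Proof of Proposition 1

The flow is $\dot M=H\circ M$ with $H=\sum_{\mu\in\mathcal B}r_\mu A_\mu$. The map $L_H$ is self-adjoint and preserves $\mathcal F$, so it commutes with $\Pi_{\mathcal F}$. The residuals depend only on $\Pi_{\mathcal F}M$. This projection therefore solves a closed equation, which proves sufficiency.

Conversely, suppose the predictions always agree, so that $N=M-M'$ satisfies $\dot N=H\circ N$. Choose $t_0>0$ so that the residuals stay nonzero under all single-sample schedules shorter than $t_0$. Let $\mathcal Z$ be the space of symmetric matrices orthogonal to $N$ at the end of every such schedule. It contains $\mathcal S$.

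For $X\in\mathcal Z$, extend a schedule by the batch $\{\mu\}$ and differentiate $\langle N,X\rangle=0$. This gives $r_\mu\langle N,A_\mu\circ X\rangle=0$, so $A_\mu\circ X\in\mathcal Z$. Hence $\mathcal F\subseteq\mathcal Z$, and the empty schedule gives $N(0)\perp\mathcal F$. ∎

### A.5 Proof of Theorem 3

Call a linear functional *positive* if it is nonnegative on squares, and *faithful* if it is strictly positive on nonzero squares.

**Lemma 1.** Let a simple algebra with constant $\kappa$ act unitally by symmetric operators on a Euclidean space $E$. If $\dim E\ge\kappa$, every positive functional has the form $X\mapsto\langle\xi,X\xi\rangle$ with $\xi\in E$. If $\dim E<\kappa$, no faithful functional has this form.

*Proof.* For the matrix type, $E\cong\mathbb F^{n\times l}$, and $\dim E\ge\kappa$ means $l\ge n$. Every functional is $X\mapsto\mathrm{Re}\,\mathrm{Tr}[RX]$ for a unique Hermitian $R$. It is positive exactly when $R\succeq0$, and faithful exactly when $R\succ0$. A vector $\xi$ gives $R=\xi\xi^*$, and these are the positive semidefinite matrices of rank at most $l$.

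For the spin type, an orthogonal change of the $\gamma_i$ preserves their relations. We may therefore assume that the functional equals $s$ on $I$, equals $s'\ge0$ on $\gamma_1$, and vanishes on the other $\gamma_i$. Since $(I-\gamma_1)/2$ is a projector, positivity gives $s\ge s'$ and faithfulness gives $s>s'$.

Each $\gamma_i$ with $i\ge2$ exchanges the eigenspaces $E_\pm$ of $\gamma_1$, so both have dimension $\frac12\dim E$. The vector $\xi=\xi_++\xi_-$ represents the functional exactly when

$$|\xi_\pm|^2=\frac{s\pm s'}2,\qquad \xi_-\perp\gamma_i\xi_+\quad(2\le i\le q).$$

For $\xi_+\ne0$, the vectors $\gamma_i\xi_+$ are $q-1$ nonzero orthogonal vectors in $E_-$. A nonzero $\xi_-$ is available exactly when $\frac12\dim E\ge q$. ∎

For a network $W'$ of width $d'$, we have $\mathrm{Tr}[W'W'^\top X]=\langle W',XW'\rangle$. For $X\in\mathcal O_a$, this involves only the component of $W'$ in $V_a^{d'}$, and these components can be chosen independently.

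The functional $X\mapsto\mathrm{Tr}[M(0)X]$ is positive, and it is faithful if $M(0)\succ0$. By Lemma 1, it can be matched whenever $d'\dim V_a\ge\kappa_a$ for all $a$, and in the faithful case only then. Theorem 1 now gives both parts. ∎

### A.6 Proof of Corollary 1

Discard the countably many $\eta$ for which some residual of the original network vanishes after some history. By rescaling its structure matrices and weights, we may assume that the second network also has learning rate $\eta$.

Let $\hat{\mathcal O}$ be the observable space of the matrices $A_\mu\oplus A'_\mu$, and put $N=M(0)\oplus(-M'(0))$. The two networks share their residuals. By case 1 of Appendix A.1, property (ii) of Appendix A.2 holds for the joint matrices after every history. Property (i) is automatic for the empty history. If $N$ were not orthogonal to $\hat{\mathcal O}$, the claim in Appendix A.2 would give a batch sequence on which the predictions differ. Therefore

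$$\mathrm{Tr}[M(0)X]=\mathrm{Tr}[M'(0)X']\qquad\text{for all }X\oplus X'\in\hat{\mathcal O}.$$

By Theorem 2, $\hat{\mathcal O}$ is a Jordan algebra, and restriction to the first block maps it onto $\mathcal O$. Each $\mathcal O_a$ is thus the isomorphic image of a simple summand of $\hat{\mathcal O}$. In the second block, these summands act on mutually orthogonal subspaces $V_a'\subseteq\mathbb R^{p'}$, and $W'_0$ represents a faithful functional on each. Lemma 1 gives $d'\dim V'_a\ge\kappa_a$. Summing over $a$ proves the corollary. ∎

### A.7 Proof of Proposition 2

In the first three rows, $\mathcal S$ restricted to its range consists of all matrices

$$\begin{bmatrix}0&C\\C^\top&0\end{bmatrix}\otimes I_l,\qquad C\in\mathbb R^{n_1\times n_2},\qquad n=n_1+n_2\ge3.$$

Here $(n_1,n_2,l)$ is $(k,1,1)$, $(D,1,d_v)$ or $(D,D,d_k)$. Put $F_{ij}=e_ie_j^\top+e_je_i^\top$. For distinct indices, $F_{ij}\circ F_{ih}=F_{jh}$, which produces every off-diagonal basis element. The squares $F_{ij}^2=e_ie_i^\top+e_je_j^\top$ span the diagonal because $n\ge3$. Hence $\mathcal J=\mathrm{Sym}_n\otimes I_l$ and $w=\lceil n/l\rceil$.

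For linear experts, an orthogonal change of basis gives $\mathcal S=\{S\oplus(-S):S\in\mathrm{Sym}_k\}$. Squares of such matrices span $\{S\oplus S\}$, so $\mathcal J=\mathrm{Sym}_k\oplus\mathrm{Sym}_k$. For commuting matrices, $\mathcal J$ is spanned by the joint spectral projectors on the joint range.

For the last row, run full-batch gradient descent. The determinant of the family $P_t^\top A_1P_t$, $0\le t<p(p+1)/2$, in a basis of $\mathrm{Sym}_p$ is a polynomial in $(A,y,\eta,W_0)$. Evaluate it at $W_0=0$, $y=e_2$ and $A_1=\mathbf 1\mathbf 1^\top$, with $I+\eta A_2$ diagonal and having distinct prime entries $\lambda_i$. The matrices then have entries $(\lambda_i\lambda_j)^t$, and the determinant is a nonzero Vandermonde determinant. The family is therefore a basis almost everywhere. It lies in $\mathcal J$, so $\mathcal J=\mathrm{Sym}_p$. By (6), the run determines $M(0)$, which has rank $p$.

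In every row $\mathcal J$ is the symmetric part of an associative algebra, so $\mathcal J=\mathcal A$. ∎

### A.8 Proof of Proposition 3

(a) Since $\gamma_i\circ\gamma_j=2\delta_{ij}I$, the Jordan algebra is $\Gamma=\mathrm{span}(I,\gamma_1,\dots,\gamma_q)$, and $w(\Gamma)=\lceil2q/2^{q/2}\rceil=1$. The associative products span all matrices, so $\mathcal A=\mathrm{Sym}_p$.

(b) The products again span all matrices, so $\mathcal J$ has a single simple summand. It contains $\gamma_1\otimes I+2I\otimes\gamma_1$, which has four distinct eigenvalues, so it is not of spin type. A summand of matrix type generates an associative algebra of dimension at most $n^2\dim\mathbb F$, while $p=nl\dim\mathbb F$. This dimension can equal $p^2$ only if $l=1$ and $\mathbb F=\mathbb R$. Hence $\mathcal J=\mathrm{Sym}_p$.

On the other hand, $(\gamma_i\otimes I)\circ(x\otimes z)=(\gamma_i\circ x)\otimes z$, and likewise in the second factor. So $\mathcal F\subseteq\Gamma\otimes\Gamma$ and $\dim\mathcal F\le(q+1)^2$. By [2], a system of $K$ linear equations with a positive semidefinite solution has one whose rank $d'$ satisfies $d'(d'+1)/2\le K$. We can therefore match $\Pi_{\mathcal F}M(0)$ with width $d'<\sqrt2(q+1)\le2q=2\log_2p$. ∎

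### A.9 Proof of Theorem 4

Delete any coordinate whose row vanishes in every $A_\mu$, since it affects nothing. Replace the labels by the initial residuals $r=y-f(W_0)$, a change of variables that preserves measure, and put $Y=\sum_\mu r_\mu A_\mu$.

The set $\Omega$ of pairs $(W_0,r)$ for which $G_0=YW_0$ has no zero entry is open and has full measure. On it the square roots in Adam never vanish, because $\beta_2>0$. All predictions, and their derivatives in $W_0$ at fixed $y$, are therefore real analytic on $\Omega\times(0,\infty)$.

Suppose that all $d\times d$ minors of the Jacobian of the predictions vanish on a set of positive measure. They then vanish on $\Omega_0\times(0,\infty)$ for some connected component $\Omega_0$ of $\Omega$. Fix $r$ and open balls $D_i\subset\mathbb R^p$ with $D_1\times\dots\times D_d\times\{r\}\subset\Omega_0$.

**Decoupling the neurons.** Take $U\in\prod_iD_i$. The curve $(sU,r/s)$, $s>0$, stays in $\Omega_0$. Use labels $r/s+s^2f(U)$ and learning rate $s\eta$. Then $U_t=W_t/s$ follows Adam with learning rate $\eta$ and

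$$G_t=\sum_\mu\big(r_\mu+s^3f_\mu(U)-s^3f_\mu(U_t)\big)A_\mu U_t .$$

The iterates are analytic in $(s,U_0)$ near $(0,U)$, so the minors also vanish at $s=0$, $U_0=U$.

At $s=0$ we have $G_t=YU_t$, and each column $u$ evolves independently to some $u_t$. Put $\varphi(u)=u^\top Yu$ and $\varphi_t(u)=\varphi(u_t)$. Then $\sum_\mu r_\mu f_\mu(U_t)$ is the sum of $\varphi_t$ over the columns of $U$. Hence, for any choice of one point $u$ in each $D_i$, the sequences $(\partial_j\varphi_t(u))_{t\ge0}$ at the chosen points span fewer than $d$ dimensions.

It follows that for some $i$, these sequences span fewer than $d$ dimensions even as $u$ ranges over all of $D_i$. Otherwise we could pick $d$ independent ones greedily, one from each ball. Integrating along segments in $D_i$, we find that the sequences $(\varphi_t(u))_{t\geq0}$ span at most $d$ dimensions. Equivalently, any $d+1$ of the functions $\varphi_t$ are linearly dependent on $D_i$.

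**Small steps.** Let $\eta\to0$ along a sequence for which the index $i$ is the same. Each step has size at most $C\eta\max_{s\le t}|u_s|$. So for bounded $\eta t$ the iterates stay bounded, and the steps are $O(\eta)$.

The weights of the two averages decay geometrically. Hence $\mathrm{av}_{\beta_1}(G)_t=Yu_t+O(\eta)$ and $\sqrt{\mathrm{av}_{\beta_2}(G^2)_t}=|Yu_t|+O(\eta)$, entrywise. By Gronwall's inequality, $u_{\lfloor\tau/\eta\rfloor}$ converges to the flow $\Phi_\tau(u)$ of the Lipschitz field $Yu/(\varepsilon+|Yu|)$.

Linear dependence passes to pointwise limits. So the functions $\varphi\circ\Phi_\tau$, $\tau\geq0$, span a space of dimension at most $d$ on $D_i$. This space contains their derivatives at $\tau=0$, which are the functions $\mathcal X^n\varphi$ with

$$\mathcal X=\sum_j\frac{(Yu)_j}{\varepsilon+\sigma_j(Yu)_j}\,\partial_j .$$

Here $\sigma_j$ is the constant sign of $(Yu)_j$ on $D_i$.

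**The contradiction.** Each $\mathcal X^n\varphi$ is a rational function, so a linear relation among them on $D_i$ holds identically. Define the degree of a rational function as that of its numerator minus that of its denominator. The coefficients of $\mathcal X$ have degree zero, so $\mathcal X$ lowers the degree by at least one.

Expanding the same rational functions at the origin gives

$$\mathcal X^n\varphi=(2/\varepsilon)^n\,u^\top Y^{n+1}u+O(|u|^3).$$

None of them is zero, because $Y$ is symmetric and nonzero. They therefore have distinct degrees and are linearly independent, which contradicts the bound on the dimension. With Fubini's theorem, this proves (a).

For (b), part (a) covers almost every $W_0$ by countably many open sets, on each of which some $d$ predictions define a submersion to $\mathbb R^d$. A locally Lipschitz family with fewer than $d$ parameters attains only a null set of values of those predictions. The preimage of a null set under a submersion is null.

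Finally, since $\varepsilon>0$, the predictions of a narrower network under Adam are locally Lipschitz in its initial weights, learning rate and output scale. Part (b) then gives $pd'+2\ge d$. ∎
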